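# The completely bounded Bohnenblust-Hille inequality by induction on the degree

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

For a $d$-homogeneous polynomial $P(z)=\sum_{|\alpha|=d}a_\alpha z^\alpha$ in $n$ variables, write $\|\widehat P\|_q=(\sum_\alpha|a_\alpha|^q)^{1/q}$. Extending work of Littlewood [Lit30], Bohnenblust and Hille [BH31] proved that

$$\|\widehat P\|_{\frac{2d}{d+1}}\le C_d\sup_{z\in\mathbb D^n}|P(z)|$$

with $C_d$ independent of $n$. The growth of such constants governs applications to the Bohr radius [BPSS14] and to learning theory [EI22]. This note gives a short proof of the variant in which $P$ is evaluated on matrices and the constant is one.

### The completely bounded Bohnenblust-Hille inequality

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$. For $P$ with coefficients in $\mathbb K$, set

$$\|P\|_{\rm cb}=\sup\Big\|\sum_{|\alpha|=d}a_\alpha Z_1^{\alpha_1}\cdots Z_n^{\alpha_n}\Big\|_{\rm op}.$$

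Here $Z_1,\dots,Z_n$ are arbitrary contractions, not necessarily commuting, on any finite-dimensional Hilbert space over $\mathbb K$. The following theorem is due to Arunachalam, Dutt, Escudero Gutiérrez and Palazuelos [ADEP25]. It is Theorem 6.1 of the thesis [Esc26].

**Theorem 1.1.** *Let $d\ge1$. Every $d$-homogeneous polynomial $P:\mathbb K^n\to\mathbb K$ satisfies*

$$\|\widehat P\|_{\frac{2d}{d+1}}\le\|P\|_{\rm cb}.$$

*The constant $1$ cannot be lowered. For $0<q<\frac{2d}{d+1}$, no bound $\|\widehat P\|_q\le C\|P\|_{\rm cb}$ holds with $C$ independent of $n$.*

The original proof passes to a $d$-tensor $T$ and establishes

$$\|\widehat T\|_{\frac{2d}{d+1}}\le (A_1\cdots A_d)^{1/d}\le\|T\|_{\rm cb},\qquad A_s=\sum_{j}\Big(\sum_{\mathbf i:\,i_s=j}|T_{\mathbf i}|^2\Big)^{1/2}.$$

The first step is Blei's inequality [Ble79]. The second uses the bound $A_s\le\|T\|_{\rm cb}$ at every position $s$ (see [Esc24] and [Esc26, Lemma 6.8]). That bound is proved by building contractions that record the indices to the right of $s$, apply a normalized slice of $T$, and erase the indices to the left of $s$.

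Later work also proceeds through a bound at every position. Escudero Gutiérrez, Saucedo and Palazuelos [ESP26] extend it to non-homogeneous block-multilinear polynomials. Núñez-Alarcón, Pellegrino and Teixeira [NPT26] combine a sharper form of it with Blei's inequality to find the equality cases.

### Induction on the degree

The proof below needs neither Blei's inequality nor the three-stage contractions, and it never estimates $A_s$ for $s>1$. Let $S_1,\dots,S_n$ be the $(d-1)$-tensors obtained by fixing the first index of $T$. We show that

$$\sum_i\|\widehat{S_i}\|_2\le\|T\|_{\rm cb}\qquad\text{and}\qquad\sum_i\|S_i\|_{\rm cb}^2\le\|T\|_{\rm cb}^2.$$

Both estimates come from one observation: the leftmost matrices can rotate any $n$ vectors into a common direction. The second estimate retains the completely bounded norms of the slices, so the theorem in degree $d-1$ applies to them. Hölder's inequality, the only result we quote, closes the induction.

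Several ingredients are borrowed. Alignment by the leftmost matrices was used by Bansal, Sinha and de Wolf [BSdW22]. The first estimate is the known case $s=1$ above, and we prove it as sketched in [ESP26, Section 1.1.1]. The Hölder step is an instance of the mixed-norm interpolation used for the classical inequality in [ABPS14, BPSS14]. The optimality argument is also known (see Remark 2.5). What appears to be new is the induction through the second estimate, in which a direct sum replaces the analysis of all later positions.

## 2 An inductive proof for the completely bounded norm

We prove the inequality for tensors, specialize it to polynomials, and then show that it is optimal. All Hilbert spaces are nonzero, finite-dimensional and over $\mathbb K$. When $\mathbb K=\mathbb R$, unitary means orthogonal.

### The inequality for $d$-tensors

Let $[n]=\{1,\dots,n\}$. For a tensor $T=(T_{\mathbf i})_{\mathbf i\in[n]^d}$ and a tuple $Z=(Z_1,\dots,Z_n)$ of contractions on a Hilbert space, put

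$$T(Z)=\sum_{\mathbf i\in[n]^d}T_{\mathbf i}\,Z_{i_1}\cdots Z_{i_d},\qquad \|T\|_{\rm cb}=\sup_Z\|T(Z)\|_{\rm op},\qquad \|\widehat T\|_q=\Big(\sum_{\mathbf i}|T_{\mathbf i}|^q\Big)^{1/q}.$$

**Theorem 2.1.** *Every $d$-tensor $T$ with $d\ge 1$ satisfies $\|\widehat T\|_{\frac{2d}{d+1}}\le\|T\|_{\rm cb}$.*

The *slices* of $T$ are the tensors $S_i=(T_{(i,\mathbf j)})_{\mathbf j\in[n]^{d-1}}$, for $i\in[n]$. When $d=1$ they are scalars, and $S_i(Z)=T_i\,\mathrm{Id}$.

**Lemma 2.2.** *For every tuple $Z$ of contractions on a Hilbert space $H$ and every $v\in H$,*

$$\sum_{i}\|S_i(Z)v\|\le\|T\|_{\rm cb}\|v\|.$$

*Proof.* Fix a unit vector $u\in H$, and choose unitaries $U_i$ with $U_iS_i(Z)v=\|S_i(Z)v\|\,u$. On $H^{d+1}$ consider the shifts

$$W_i(h_0,\dots,h_d)=(0,\,Z_ih_0,\dots,Z_ih_{d-2},\,U_ih_{d-1}).$$

They are contractions, and

$$W_{i_1}\cdots W_{i_d}(v,0,\dots,0)=(0,\dots,0,\,U_{i_1}Z_{i_2}\cdots Z_{i_d}v).$$

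The last coordinate of $T(W)(v,0,\dots,0)$ is therefore $\sum_iU_iS_i(Z)v=\big(\sum_i\|S_i(Z)v\|\big)u$. Its norm is at most $\|T\|_{\rm cb}\|v\|$. $\square$

Two choices of $Z$ and $v$ give the estimates announced in the introduction.

**Corollary 2.3.** *The slices of $T$ satisfy*

$$\text{(a)}\quad\sum_i\|\widehat{S_i}\|_2\le\|T\|_{\rm cb},\qquad\qquad\text{(b)}\quad\sum_i\|S_i\|_{\rm cb}^2\le\|T\|_{\rm cb}^2.$$

*Proof.* (a) Take an orthonormal basis $(e_{\mathbf j})$ indexed by the words over $[n]$ of length at most $d-1$. Let $Z_i$ be the contraction that sends $e_{\mathbf j}$ to $e_{(i,\mathbf j)}$, or to $0$ if $\mathbf j$ has length $d-1$. Then $S_i(Z)e_\emptyset=\sum_{\mathbf j\in[n]^{d-1}}T_{(i,\mathbf j)}e_{\mathbf j}$ has norm $\|\widehat{S_i}\|_2$. Apply Lemma 2.2 with $v=e_\emptyset$.

(b) For each $k\in[n]$, take any tuple $Z^{(k)}$ of contractions and any unit vector $v_k$ in the space on which it acts. Put $c_k=\|S_k(Z^{(k)})v_k\|$, and let $Z_i=\bigoplus_kZ_i^{(k)}$ and $v=\bigoplus_kc_kv_k$. The $k$-th component of $S_k(Z)v$ has norm $c_k^2$, so Lemma 2.2 gives

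$$\sum_kc_k^2\le\|T\|_{\rm cb}\Big(\sum_kc_k^2\Big)^{1/2}.$$

Thus $\sum_kc_k^2\le\|T\|_{\rm cb}^2$. Now take the supremum over each pair $(Z^{(k)},v_k)$ separately. $\square$

*Proof of Theorem 2.1.* For $d=1$ the theorem is Corollary 2.3(a). Let $d\ge2$ and assume it for $(d-1)$-tensors. We use Hölder's inequality in the form $\sum_k x_k^\theta y_k^{1-\theta}\le(\sum_k x_k)^\theta(\sum_k y_k)^{1-\theta}$, for $x_k,y_k\geq 0$ and $0<\theta<1$.

Taking $\theta=\frac1{d+1}$ and applying the induction hypothesis to $S_i$, we get

$$\sum_{\mathbf j}|T_{(i,\mathbf j)}|^{\frac{2d}{d+1}}
\le\Big(\sum_{\mathbf j}|T_{(i,\mathbf j)}|^2\Big)^{\frac1{d+1}}\Big(\sum_{\mathbf j}|T_{(i,\mathbf j)}|^{\frac{2(d-1)}d}\Big)^{\frac d{d+1}}
\le\|\widehat{S_i}\|_2^{\frac2{d+1}}\big(\|S_i\|_{\rm cb}^2\big)^{\frac{d-1}{d+1}}.$$

Summing over $i$, taking $\theta=\frac2{d+1}$ and applying Corollary 2.3, we conclude that

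$$\sum_{\mathbf i}|T_{\mathbf i}|^{\frac{2d}{d+1}}
\le\Big(\sum_i\|\widehat{S_i}\|_2\Big)^{\frac2{d+1}}\Big(\sum_i\|S_i\|_{\rm cb}^2\Big)^{\frac{d-1}{d+1}}
\le\|T\|_{\rm cb}^{\frac{2d}{d+1}}.\qquad\square$$

### The inequality for polynomials

*Proof of the inequality in Theorem 1.1.* Each monomial $z^\alpha$ of degree $d$ equals $z_{i_1}\cdots z_{i_d}$ for exactly one $\mathbf i$ with $i_1\le\dots\le i_d$. Put $T_{\mathbf i}=a_\alpha$ for this $\mathbf i$, and let all remaining entries of $T$ be zero. Then $\|\widehat T\|_q=\|\widehat P\|_q$ for all $q$. Moreover, $T(Z)=\sum_\alpha a_\alpha Z_1^{\alpha_1}\cdots Z_n^{\alpha_n}$ for every $Z$, so $\|T\|_{\rm cb}=\|P\|_{\rm cb}$. Apply Theorem 2.1. $\square$

### Optimality of the constant and the exponent

One family of examples settles both optimality claims.

**Proposition 2.4.** *Let $d\ge1$ and let $N$ be a power of two. There is a $d$-homogeneous polynomial $P:\mathbb K^{dN}\to\mathbb K$ with $\|P\|_{\rm cb}\le N$ and $\|\widehat P\|_q=N^{\frac dq-\frac{d-1}2}$ for all $q>0$.*

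For these polynomials,

$$\frac{\|\widehat P\|_q}{\|P\|_{\rm cb}}\ge N^{\frac dq-\frac{d+1}2}.$$

The right-hand side equals $1$ when $q=\frac{2d}{d+1}$, and it tends to infinity with $N$ when $q<\frac{2d}{d+1}$. The proposition therefore completes the proof of Theorem 1.1.

*Proof of Proposition 2.4.* Let $F$ be the $N\times N$ tensor power of $\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. It is orthogonal, with entries $\pm N^{-1/2}$. In variables $z_{s,i}$, with $(s,i)\in[d]\times[N]$ ordered lexicographically, define

$$P(z)=\sum_{\mathbf i\in[N]^d}F_{i_1i_2}\cdots F_{i_{d-1}i_d}\,z_{1,i_1}\cdots z_{d,i_d}.$$

This polynomial has $N^d$ nonzero coefficients, each of modulus $N^{-(d-1)/2}$, which gives the value of $\|\widehat P\|_q$.

Given contractions $Z_{s,i}$ on $H$, let $D_s=\operatorname{diag}(Z_{s,1},\dots,Z_{s,N})$, and define $J:H\to H^N$ by $Jh=(h,\dots,h)$. Block multiplication gives

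$$P(Z)=J^*D_1(F\otimes\mathrm{Id})D_2\cdots(F\otimes\mathrm{Id})D_d\,J.$$

The two outer factors have norm $\sqrt N$, and all the others are contractions. Hence $\|P\|_{\rm cb}\le N$. $\square$

**Remark 2.5.** Up to scaling, this is the example of [Esc26, Theorem 6.11], which adapts the construction of [BH31]. The factorization of $P(Z)$ is the forrelation circuit of Aaronson and Ambainis [AA15] with matrix inputs. It is used in the same way in [NPT26, Lemma 3.4].

**Remark 2.6.** For multilinear forms, the completely bounded norm is often defined with a separate tuple of contractions in each position. This cannot decrease the supremum, so Theorem 2.1 holds under that definition too. The example above is a $d$-linear form evaluated on separate tuples, so both optimality claims carry over as well.
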